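\documentclass[sigconf,nonacm]{acmart}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\xo}{x_{\mathrm{out}}}

\begin{document}
\title{FFT-based Gradient Sparsification at a Fixed Drop-out Ratio: The Optimal Convergence Rate Without Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient sparsification lowers the communication cost of distributed training by sending only $k$ of the $n$ coefficients of each gradient. Wang et al.\ proved that SGD with FFT-based Top-k sparsification converges if the drop-out ratio $\theta=1-k/n$ tends to zero. At a fixed ratio, the known remedies either store an error vector on each worker or multiply the gradient variance by order $n/k$.

In this paper, we give a randomized FFT Top-k sparsifier that stores nothing, runs in near-linear time, and is exactly unbiased. With $p$ workers and batch size $b$, it makes SGD converge on smooth non-convex losses for every fixed $\theta<1$. The leading term after $K$ iterations is arbitrarily close to $\sqrt{2L\Delta\sigma^2/(\rho pbK)}$, where $\rho\approx(1-\theta)(1+\ln\frac1{1-\theta})$. We also prove a converse for this iteration and its usual random output. At a constant learning rate, no fixed stateless sparsifier, biased or not, has a better order, and the constant is optimal as $\theta\to1$. Among unbiased sparsifiers, the constant is optimal for every $\theta$, even with varying learning rates. With gradient accumulation, the method also improves the best known round complexity for $k$-coefficient messages, including that of error feedback.
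\end{abstract}
\maketitle

\section{Introduction}
In data-parallel training, every worker computes a stochastic gradient, and the workers average their gradients before each update. For large networks this exchange can dominate the iteration time. Sparsification shortens it by transmitting a few coefficients of each gradient.

Wang et al.~\cite{wang} select these coefficients in the frequency domain. A worker applies an FFT, drops the fraction $\theta$ of smallest coefficients, and sends the rest. The method is \emph{stateless}: the compressor remembers nothing between iterations. Their analysis assumes that the averaged gradient has relative error at most $\theta\le1/2$. For a fixed $\theta$, it leaves an error floor proportional to $\theta^2$ (their Theorem~3.4). Their main result, Theorem~3.5, removes the floor by taking $\theta_t^2=L\eta_t\to0$, so the compression fades away during training.

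We show that $\theta$ need not diminish, and we determine what a fixed $\theta$ costs. Let $k$ of $n$ complex coefficients be kept, let $H_n$ be the $n$-th harmonic number, and put
\begin{equation}\label{eq:rho}
\rho=\frac kn\,(1+H_n-H_k),\qquad \ell=\ln\frac{en}{k}.
\end{equation}
Since $H_n-\ln n$ decreases and lies in $(\frac12,1]$, we have $\frac kn(\ell-\frac12)\le\rho\le\frac kn\ell$. The cost of stateless sparsification turns out to be a factor $1/\rho$ in the gradient variance.

This paper makes the following contributions:
\begin{itemize}
\item an exactly unbiased FFT Top-k sparsifier with variance factor $(1+10\gamma)/\rho$ and running time $O(\gamma^{-2}n\log n)$, for every $k$ and every input (Lemma~\ref{lem:Q}). Sampling-based sparsifiers have factor $\Omega(n/k)$.
\item convergence at every fixed $\theta<1$, with linear speedup and no assumption on the compression error (Theorems~\ref{thm:fixed} and~\ref{thm:dim}).
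\item a lower bound of the same order for all fixed stateless sparsifiers, including biased ones, and of the same constant for unbiased ones (Theorems~\ref{thm:all} and~\ref{thm:unb}).
\item a round complexity for $k$-coefficient messages that is never worse in order than those of error feedback~\cite{huang,efm} and Shadowheart SGD~\cite{shadow}, and is better than both by a factor $\Omega(\sqrt\ell)$ in a communication-bound range (Corollary~\ref{cor:rounds}).
\end{itemize}

\section{Background and Motivation}
We identify $\R^d$, $d=2n$, with $\CC^n$ by pairing consecutive coordinates. Inner products are always the real ones. The operator $T_k$ keeps the $k$ complex entries of largest modulus and sets the others to zero.

A \emph{$k$-sparsifier} is a random map $C(v)=U^\top w$ with the following properties. The orthogonal $d\times d$ matrix $U$ depends only on a random seed. The vector $w\in\CC^n$ is any measurable function of $v$ and the seed, with at most $k$ non-zero entries. Finally, $\E\|C(v)\|^2\le c(1+\|v\|^2)$ for some finite $c$. The sender transmits $w$, and the receiver rebuilds $U$ from shared randomness. We call $C$ \emph{unbiased} if $\E C(v)=v$ for all $v$. Its \emph{variance factor} is then the least $\kappa$ with $\E\|C(v)\|^2\le\kappa\|v\|^2$ for all $v$.

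With $p$ workers holding mini-batch gradients $v_i^t$, stateless sparsified SGD is
\begin{equation}\label{eq:sgd}
x^{t+1}=x^t-\frac{\eta_t}{p}\sum_{i=1}^pC_i^t(v_i^t).
\end{equation}
Unless stated otherwise, the $C_i^t$ are copies of one sparsifier with independent seeds, and the learning rates $\eta_t>0$ are deterministic. As in~\cite{wang}, the output $\xo$ equals $x^t$, $0\le t<K$, with probability proportional to $\eta_t$.

\subsection{Challenges at a Fixed Drop-out Ratio}\label{sec:challenges}
\noindent\textbf{Challenge I: Top-k is biased.}
Without a correction, Top-k can stall or diverge~\cite{karimireddy,beznosikov}. A deterministic FFT cannot prevent this, since it only rotates the counterexamples. Error feedback restores convergence~\cite{stich,karimireddy}, but it keeps an additional vector of the size of the model on every worker.

\noindent\textbf{Challenge II: Sampling gives up the advantage of Top-k.}
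The usual unbiased sparsifiers sample coefficients and reweight them~\cite{wangni,atomo,horvath,barnes}. In a basis $U$ chosen independently of the input, they satisfy $\E[w\mid U]=Uv$. This forces $\|Uv\|_1^2\le k\,\E[\|w\|^2\mid U]$, where $\|\cdot\|_1$ sums the complex moduli. For a standard Gaussian $v$ we have $\E\|Uv\|_1^2\ge\frac\pi4n\,\E\|v\|^2$. Hence
\begin{equation}\label{eq:sampling}
\kappa\ge\frac\pi4\cdot\frac nk
\end{equation}
for every such scheme, with or without a random rotation. To do better, a sparsifier must be biased for a given $U$, and the bias must cancel on averaging over $U$.

\section{Methodology}
\subsection{The Compression Framework}
Fix $\gamma\in(0,1/8]$ and an even band size $s\ge\gamma^{-2}\ln d$. We assume $d=ms$ for an integer $m$, which can be arranged by zero padding. The sender maps $0$ to $0$ and processes $v\ne0$ as follows. All random choices are independent.
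\begin{itemize}
\item[1] \textbf{Transform.} Compute $u=\Pi FDv$. Here $D$ multiplies each complex entry by a uniform random phase, $F$ is the unitary DFT, and $\Pi$ permutes the $n$ frequencies uniformly. Cut $u$ into bands $u_1,\dots,u_m\in\R^s$. Put $W=\max_j\|u_j\|$ and $r_j=\|u_j\|/W$.
\item[2] \textbf{Equalize.} For each band, draw a Haar orthogonal $s\times s$ matrix $O_j$, a radius $\chi_j>0$ whose square is chi-squared with $s$ degrees of freedom, and $\zeta_j\sim N(0,I_s)$. Set
\[
y_j=\chi_jO_ju_j/W+\sqrt{1-r_j^2}\;\zeta_j .
\]
\item[3] \textbf{Select.} Compute $z=T_k(y)$ over all bands together.
\item[4] \textbf{Pack.} Set $w_j=W\chi_jz_j/(\rho s)$ in each band. Send the $k$ non-zero entries of $w$ and their positions.
\end{itemize}
The receiver outputs $Q(v)=U^\top w$, where
\[
U=\mathrm{diag}(O_1,\dots,O_m)\,\Pi FD .
\]

\subsubsection{Removing the bias of Top-k}
\textbf{Motivation}: after a Haar rotation of the whole space, a reflection argument shows that the expected reconstruction is parallel to $v$. This is how DRIVE and EDEN obtain unbiased quantizers~\cite{drive,eden}, and it applies to Top-k as well. Such a rotation takes $\Theta(d^2)$ time. Rotating short bands is cheap, but Top-k then favors the bands with more energy, so different bands shrink by different factors.

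\textbf{Our approach}: the randomized FFT makes the band energies almost equal. The noise $\zeta_j$ fills the remaining gap, so that $y$ is exactly standard Gaussian for every input. All bands then shrink by the same known factor, which step~4 undoes.

\begin{lemma}\label{lem:Q}
$Q$ is a $k$-sparsifier, and for every $v\in\R^d$,
\[
\E Q(v)=v,\qquad \E\|Q(v)\|^2\le\frac{1+10\gamma}{\rho}\,\|v\|^2 .
\]
\end{lemma}
The proofs of all lemmas are in the appendix.

\subsection{Cost Analysis}
Step~1 takes $O(d\log d)$ arithmetic operations, and steps~3 and~4 take $O(d)$. A Haar matrix of size $s$ can be sampled in factored form and applied in $O(s^2)$ operations~\cite{stewart}. With $s=\Theta(\gamma^{-2}\log d)$, encoding or decoding one message therefore takes $O(\gamma^{-2}d\log d)$ operations.

We measure messages in coefficients. The positions add at most $\log_2(en/k)$ bits per coefficient, about 8 bits at $\theta=0.99$. Any Top-k scheme pays for positions, whereas Rand-k with a shared seed does not. We make no claim of optimality per bit.

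Two other components combine directly with $Q$. Unbiased rounding of the values with relative error at most $\beta$ multiplies $\kappa$ by at most $1+\beta^2$. Also, if plain FFT Top-k, written $T$, has relative error at most $\alpha$ on the workers' gradients, they can send $T(v)+Q(v-T(v))$, as in~\cite{horvath}. This map is unbiased, with factor at most $1+\alpha^2(\kappa-1)$ on those gradients, so it retains the benefit of a concentrated spectrum.

\subsection{Convergence Analysis}
We minimize $f(x)=\E_\omega f(x;\omega)$ over $\R^d$. This includes the finite sum of~\cite{wang}. As there, all workers sample from the same distribution. Let $L,\Delta,\sigma>0$.

\begin{assumption}\label{as:smooth}
$\nabla f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:var}
Each $v_i^t$ is the average of $b$ fresh independent stochastic gradients at $x^t$. Each of these has mean $\nabla f(x^t)$ and variance at most $\sigma^2$.
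\end{assumption}

Write $g_t=\nabla f(x^t)$ and $e_t=\E\|g_t\|^2$. Given $\kappa\ge1$, put
\[
\Gamma=1+\frac{\kappa-1}{p},\qquad V=\frac{\kappa\sigma^2}{pb}.
\]
The following descent step is standard~\cite{ghadimi,qsgd}.

\begin{lemma}\label{lem:descent}
If iteration $t$ uses independent unbiased compressors with variance factor at most $\kappa$, then
\[
\eta_t\Big(1-\frac{L\eta_t\Gamma}2\Big)e_t\le\E f(x^t)-\E f(x^{t+1})+\frac{L\eta_t^2V}{2}.
\]
\end{lemma}

\begin{theorem}\label{thm:fixed}
Let $1\le k\le n$ and $\kappa=(1+10\gamma)/\rho$. Run \eqref{eq:sgd} with the sparsifier $Q$ and the fixed learning rate
$\eta=\big(L\Gamma+\sqrt{LVK/(2\Delta)}\big)^{-1}$. Then
\[
\E\|\nabla f(\xo)\|^2\le\sqrt{\frac{2(1+10\gamma)L\Delta\sigma^2}{\rho\,pbK}}+\frac{2L\Delta\Gamma}{K}.
\]
The same bound holds for $\min_{t<K}e_t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:Q}, Lemma~\ref{lem:descent} applies. Put $c=L\Gamma$ and $\beta=\sqrt{LVK/(2\Delta)}$. Summing over $t<K$ gives
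\[
\frac1K\sum_{t<K}e_t\le\frac{\frac{\Delta}{\eta K}+\frac{L\eta V}2}{1-\eta c/2}
=\frac\Delta K\cdot\frac{(c+\beta)^2+\beta^2}{c/2+\beta}.
\]
The last fraction is at most $2c+2\beta$, and $2\Delta\beta/K=\sqrt{2L\Delta V/K}$.
\end{proof}

\begin{theorem}\label{thm:dim}
Let iteration $t$ use $Q$ with any prescribed $k_t\ge1$, and let $\Gamma_t,V_t$ be the corresponding constants. If $\eta_t\le1/(L\Gamma_t)$, then
\[
\E\|\nabla f(\xo)\|^2\le\frac{2\Delta+L\sum_{t<K}\eta_t^2V_t}{\sum_{t<K}\eta_t}.
\]
This tends to zero whenever $\eta_t\to0$ and $\sum_t\eta_t=\infty$, whatever the drop-out ratios are.
\end{theorem}
\begin{proof}
The left side in Lemma~\ref{lem:descent} is at least $\eta_te_t/2$, so summing gives the bound. The $V_t$ are bounded because $\rho\ge1/n$. The conditions on $\eta_t$ imply $\sum_{t<K}\eta_t^2=o(\sum_{t<K}\eta_t)$.
\end{proof}

Methods with memory are usually compared in \emph{rounds}. In one round, each worker may compute one stochastic gradient and send one $k$-coefficient message. We combine $Q$ with the batching rule of Shadowheart SGD~\cite{shadow}.

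\begin{corollary}\label{cor:rounds}
Let $0<\epsilon\le L\Delta$ and $S=\sigma^2/(p\epsilon)$. An output with $\E\|\nabla f(\xo)\|^2\le\epsilon$ is reached in
\[
O\bigg(\frac{L\Delta}{\epsilon}\Big(1+S+\frac{n}{pk\ell}+\sqrt{\frac{nS}{k\ell}}\Big)\bigg)
\]
rounds, with no compressor state carried from one update to the next.
\end{corollary}
\begin{proof}
Take $\gamma=1/8$, so that $\kappa=O(n/(k\ell))$, and $J=\lceil\sqrt{\kappa S}\rceil$. For each update, a worker accumulates a batch of size $J$ and sends $J$ independent compressions of it. Their average is unbiased, with factor at most $1+(\kappa-1)/J$. The proof of Theorem~\ref{thm:fixed} applies with $\Gamma\le1+\kappa/(pJ)$ and $V\le(1+\kappa/J)S\epsilon/J$. So $K=\lceil4L\Delta\Gamma/\epsilon+8L\Delta V/\epsilon^2\rceil$ updates suffice. They take $2JK=O\big(\frac{L\Delta}\epsilon(J+\frac\kappa p+S+\frac{\kappa S}J)\big)$ rounds.
\end{proof}

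\section{Evaluation}
Our evaluation is analytical, and we report no experiments. We first show that the rate of Theorem~\ref{thm:fixed} is optimal for iteration~\eqref{eq:sgd} with output $\xo$. We then compare it with earlier guarantees.

\subsection{Tightness of Theorems}
All hard instances have additive Gaussian noise:
\[
v_i^t=g_t+\xi_i^t,\qquad \xi_i^t\sim N(0,\tau^2I_d),\qquad \tau^2=\sigma^2/(bd).
\]
This noise satisfies Assumption~\ref{as:var}. Below, $\xi$ is one such vector, independent of the seeds, and $d\ge4$. Appendix~\ref{app:Q} shows that $\E\|T_k(\xi)\|^2=\rho d\tau^2$.

\textbf{Arbitrary sparsifiers}: for a $k$-sparsifier $C$, define
\[
\Lambda(C)=\liminf_{K\to\infty}\sqrt K\,\inf_{\eta>0}\,\sup\,\E\|\nabla f(\xo)\|^2 .
\]
The learning rate $\eta$ is constant, and the supremum is over all losses, starting points and noises that satisfy Assumptions~\ref{as:smooth} and~\ref{as:var}. Theorem~\ref{thm:fixed} states that
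\begin{equation}\label{eq:upper}
\Lambda(Q)\le\sqrt{2(1+10\gamma)L\Delta\sigma^2/(\rho\,pb)} .
\end{equation}
A biased sparsifier responds to a small gradient through the matrix
\[
A=\tau^{-2}\,\E[C(\xi)\xi^\top].
\]
We call $C$ \emph{isotropic} if $A$ is a multiple of the identity. Unbiased sparsifiers are isotropic, and so is plain FFT Top-k. In general $A$ need not even be symmetric. The next lemma handles this case by placing the initial gap in the direction where $C$ responds most weakly.

\begin{lemma}\label{lem:reduce}
If $\Lambda(C)<\infty$, the least singular value $\lambda$ of $A$ is positive. Let $a$ be any unit vector with $\|A^\top a\|=\lambda$. Let $P$ be the orthogonal projector onto $\{a,Aa,A^\top a\}^\perp$. Let $M=(PAA^\top P)^{-1/2}$ on the range of $P$, and $M=0$ on its complement. Then
\[
\Lambda(C)^2\ge\frac{2L\Delta}{p}\,\E\|MC(\xi)\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:all}
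Put $\bar\rho=\frac kn(1+\frac1\ell)(\ell+\ln(1+\ell))$. Every $k$-sparsifier, biased or not, satisfies
\[
\Lambda(C)\ge\Big(1-\frac3d\Big)\sqrt{\frac{2L\Delta\sigma^2}{\bar\rho\,pb}} .
\]
If $C$ is isotropic, the bound holds with $\rho$ in place of $\bar\rho$.
\end{theorem}
\begin{proof}
Assume $\Lambda(C)<\infty$ and apply Lemma~\ref{lem:reduce}. Since $MAA^\top M=P$, the vector $\zeta=MA\xi$ has law $N(0,\tau^2P)$, and
\[
\E\langle MC(\xi),\zeta\rangle=\tau^2\operatorname{tr}P\ge(d-3)\tau^2 .
\]
Given the seed, $MC(\xi)$ lies in one of $\binom nk\le e^{k\ell}$ fixed subspaces of the range of $P$, each of real dimension at most $2k$. Let $Z$ be the largest squared norm of a projection of $\zeta$ onto one of them. For $0<\beta<1$, the chi-squared moment generating function gives
\[
\E e^{\beta Z/(2\tau^2)}\le e^{k\ell}(1-\beta)^{-k}.
\]
Jensen's inequality with $\beta=\ell/(1+\ell)$ yields $\E Z\le\bar\rho d\tau^2$. As $\langle MC(\xi),\zeta\rangle\le\|MC(\xi)\|\sqrt Z$, Cauchy--Schwarz gives
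\[
\E\|MC(\xi)\|^2\ge\frac{(d-3)^2\tau^2}{\bar\rho d}=\Big(1-\frac3d\Big)^2\frac{\sigma^2}{\bar\rho b}.
\]

If $A=\pm\lambda I$, every unit vector $a$ is allowed, and $M=(I-aa^\top)/\lambda$. Choose $a$ to minimize $\E\langle a,C(\xi)\rangle^2$. Then
\[
\E\|MC(\xi)\|^2\ge(1-1/d)\,\E\|C(\xi)\|^2/\lambda^2 .
\]
Sparsity gives $|\langle C(\xi),\xi\rangle|\le\|C(\xi)\|\,\|T_k(U\xi)\|$. Hence $(\lambda d\tau^2)^2\le\E\|C(\xi)\|^2\cdot\rho d\tau^2$, and so $\E\|MC(\xi)\|^2\ge(1-1/d)\sigma^2/(\rho b)$.
\end{proof}

We have $\bar\rho\le4\frac kn\ell\le8\rho$, and $\bar\rho/\rho\to1$ as $n/k\to\infty$. Together with \eqref{eq:upper}, this determines the order for every $k$:
\[
\inf_C\Lambda(C)=\Theta\bigg(\sqrt{\frac{L\Delta\sigma^2}{pb}\cdot\frac{n}{k\ln(en/k)}}\bigg).
\]
The implied constant tends to $\sqrt2$ as $\theta\to1$ and $\gamma\to0$.

\textbf{Unbiased sparsifiers}: here we obtain the exact constant under weaker restrictions. The sparsifiers may depend on the worker, the iteration and $K$. Seeds are fresh in each iteration, but may be correlated across workers in any way. Put $V_*=\sigma^2/(\rho pb)$.

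\begin{lemma}\label{lem:var}
For such unbiased $k$-sparsifiers and Gaussian noise,
$\E\big\|\frac1p\sum_iC_i^t(v_i^t)-g_t\big\|^2\ge V_*$.
\end{lemma}

\begin{theorem}\label{thm:unb}
Let $f(x)=\frac L2\|x\|^2$ with $f(x^0)=\Delta$ and Gaussian noise. For all such sparsifiers, all $K\ge1$, and all learning rates $\eta_t\le2/L$,
\[
\E\|\nabla f(\xo)\|^2\ge\bigg(\sqrt{\frac{\rho\,pbK}{2L\Delta\sigma^2}}+\frac5{2L\Delta}\bigg)^{-1}.
\]
\end{theorem}
\begin{proof}
Let $\epsilon$ be the right side and $\alpha_t=L\eta_t$. We must show $\sum_{t<K}2\alpha_t(e_t-\epsilon)\ge0$. Unbiasedness and Lemma~\ref{lem:var} give $e_{t+1}\ge(1-\alpha_t)^2e_t+\alpha_t^2V_*$. Therefore
\begin{align*}
2\alpha_t(e_t-\epsilon)&\ge e_t-e_{t+1}+\alpha_t^2V_*-2\alpha_t\epsilon\\
&\ge e_t-e_{t+1}-\epsilon^2/V_* .
\end{align*}
Let $T<K$ be the last index with $e_T<\epsilon$. If there is none, we are done. The terms before $T$ sum to at least $e_0-\epsilon-K\epsilon^2/V_*$. Term $T$ is at least $-4\epsilon$, and later terms are non-negative. Since $e_0=2L\Delta$, the number $c=\epsilon\sqrt{K/(e_0V_*)}$ satisfies $c+5\epsilon/e_0=1$. The whole sum is thus at least $e_0(c-c^2)\ge0$.
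\end{proof}

\subsection{Algorithm Comparisons}
\begin{table}[h]
\small
\begin{tabular}{l c c c c}
\hline
Drop-out ratio $\theta$ & 0.5 & 0.85 & 0.99 & 0.999\\ \hline
Rand-k & 2 & 6.67 & 100 & 1000\\
Limit \eqref{eq:sampling} on sampling & 1.57 & 5.24 & 78.5 & 785\\
This paper & 1.18 & 2.30 & 17.8 & 126\\ \hline
\end{tabular}
\caption{\textbf{Variance factors} for large $k$ and $\gamma\to0$. The leading term of the iteration count is proportional to this factor.}
\label{tab:kappa}
\end{table}

\textbf{FFT sparsification}: summing Lemma~3.3 of~\cite{wang} and dividing by $\eta K$ gives, in our notation,
\[
\frac{4\Delta}{\eta K}+\frac{2(L\eta+\theta^2)\sigma^2}{pb}.
\]
(The printed Theorem~3.4 omits the division by $\eta$.) Theorem~\ref{thm:fixed} removes the floor, the restriction $\theta\le1/2$, and the assumption on the averaged error. In particular, it covers the ratio $\theta=0.85$ used in their experiments. The price is the randomization of the sparsifier.

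\textbf{Stateless methods}: by \eqref{eq:sampling}, our variance factor is smaller than that of every sampling scheme by a factor $\Omega(\ell)$. This is $\Omega(\log n)$ when $k\le\sqrt n$. Table~\ref{tab:kappa} gives numerical values.

\textbf{Methods with memory or accumulation}: in units of $L\Delta/\epsilon$ rounds, the best guarantees for error feedback with Top-k are of order at least $n/k+S$~\cite{huang,efm}. Shadowheart SGD with Rand-k needs order $1+S+n/(pk)+\sqrt{nS/k}$~\cite{shadow}. Corollary~\ref{cor:rounds} replaces $n/k$ by $n/(k\ell)$ in the latter bound, so it is never worse in order than either. In the range
\[
\max(S,1/S)\le n/(k\ell)\le p^2S,
\]
the square-root term dominates, and the gain over both is $\Omega(\sqrt\ell)$. This does not contradict the lower bounds in~\cite{huang,shadow}, which prescribe the compressor. The error feedback results also allow heterogeneous data, which we do not treat.

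\section{Related Work}
We group the closest work by the kind of compression it studies.

\textit{Quantization}: QSGD~\cite{qsgd} derives convergence from unbiasedness and a variance bound, and our upper bounds follow that route. DRIVE and EDEN~\cite{drive,eden} are the closest precedents for Lemma~\ref{lem:Q}, and we use their reflection argument within each band. Their exact unbiasedness relies on a dense rotation. Ben-Basat et al.~\cite{benbasat} show that two randomized Hadamard transforms leave DRIVE with a relative squared bias of $O(d^{-1/2})$. Feng et al.~\cite{feng} obtain fast unbiased scalar quantization by dithering, and Korakitis and Nakos~\cite{korakitis} obtain fast unbiased sign sketches. Flattening a vector with a randomized Fourier transform is due to Ailon and Chazelle~\cite{ailon}. That a non-linear function of Gaussian measurements is linear on average is classical; see~\cite{plan}.

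\textit{Sparsification}: Ajalloeian and Stich~\cite{ajalloeian} analyze the error floor of SGD with biased gradients. Error feedback removes the floor by storing what was dropped~\cite{stich,karimireddy}, and later variants nearly attain the lower bound for contractive compressors~\cite{huang,efm}. Unbiased sampling is optimized in~\cite{wangni,atomo,barnes}. The logarithmic energy gain of Top-k on Gaussian or rotated vectors is known~\cite{no,beznosikov}, and Zhu et al.~\cite{zhu} build an unbiased compressor from a dense Gaussian codebook. To our knowledge, the new elements here are an exactly unbiased Top-k with the sharp factor $1/\rho$ in near-linear time, and the matching lower bounds on convergence, in particular for biased sparsifiers.

\section{Conclusion}
FFT-based Top-k sparsification, suitably randomized, needs neither a diminishing drop-out ratio nor error feedback. A fixed ratio costs a factor $1/\rho$ in the variance. For the stateless iteration, this cost is optimal in order among all fixed sparsifiers, and optimal in its constant among isotropic ones.

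For non-isotropic sparsifiers at moderate $\theta$, a constant gap between $\rho$ and $\bar\rho$ remains. Our lower bounds use Gaussian noise and concern the output $\xo$; we do not claim them for finite sums or for other output rules. The wall-time benefit of the method remains to be measured.

\appendix
\onecolumn

\section{Proof of Lemma~\ref{lem:Q}}\label{app:Q}
The matrix $U$ is orthogonal. Since $s$ is even, each complex entry lies in one band, so $w$ has the same support as $z$. By homogeneity, we may assume $\|v\|=1$.

\medskip\noindent\textbf{Step 1: Top-k of a Gaussian vector.}
For $y\sim N(0,I_d)$, the squared moduli of the $n$ complex entries are independent exponentials of mean 2. By R\'enyi's representation~\cite{renyi}, their decreasing rearrangement has the law of $\big(2\sum_{i=q}^nE_i/i\big)_{q=1}^n$, where the $E_i$ are independent standard exponentials. So $\|T_k(y)\|^2$ has the law of $2\sum_i\min(1,k/i)E_i$. Its mean is $2k(1+H_n-H_k)=\rho d$, and its variance is at most the square of its mean. The bands are exchangeable, so $z=T_k(y)$ satisfies
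\begin{equation}\label{eq:topk}
\E\|z\|^2=\rho d,\qquad \E\|z\|^4\le2(\rho d)^2,\qquad \E\langle y_j,z_j\rangle=\E\|z_j\|^2=\rho s .
\end{equation}

\medskip\noindent\textbf{Step 2: unbiasedness.}
Condition on $D$ and $\Pi$. Choose unit vectors $\hat u_j$ with $u_j=\|u_j\|\hat u_j$, and put $h_j=\chi_jO_j\hat u_j$. The $h_j$ are independent $N(0,I_s)$ vectors, and $y_j=r_jh_j+\sqrt{1-r_j^2}\,\zeta_j$. Therefore $y\sim N(0,I_d)$ and $\E[h_j\mid y]=r_jy_j$.

Let $R=2\hat u_j\hat u_j^\top-I$. Replacing $O_j$ by $O_jR$ preserves the joint law of all random choices. It leaves $y$ and $w$ unchanged, because $Ru_j=u_j$. It turns $O_j^\top w_j$ into $RO_j^\top w_j$. Hence $\E[O_j^\top w_j]$ is fixed by $R$, and so it is a multiple of $\hat u_j$. By \eqref{eq:topk}, the multiple is
\[
\E\langle\hat u_j,O_j^\top w_j\rangle=\frac W{\rho s}\,\E\langle h_j,z_j\rangle=\frac{Wr_j}{\rho s}\,\E\langle y_j,z_j\rangle=\|u_j\| .
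\]
Thus $\E[O_j^\top w_j]=u_j$ for every $j$, and $\E[Q(v)\mid D,\Pi]=(\Pi FD)^\top u=v$.

\medskip\noindent\textbf{Step 3: the second moment given $D$ and $\Pi$.}
Let $Z=(\max_j\chi_j^2/s-1)_+$. The Laurent--Massart inequality~\cite{laurent} states that $\Pr(\chi_j^2\ge s+2\sqrt{sx}+2x)\le e^{-x}$ for $x>0$. By a union bound, $Z$ is stochastically dominated by $2\sqrt{X/s}+2X/s$, where $X=\ln m+E_1$. Since $s\ge5$,
\[
(\E X^2)^{1/2}\le\ln m+\sqrt2\le\ln d\le\gamma^2s .
\]
So $(\E Z^2)^{1/2}\le2\gamma+2\gamma^2\le\frac94\gamma$. Cauchy--Schwarz and \eqref{eq:topk} now give
\begin{equation}\label{eq:second}
\E\big[\|w\|^2\mid D,\Pi\big]\le\frac{W^2}{\rho^2s}\,\E\big[(1+Z)\|z\|^2\mid D,\Pi\big]
\le\frac{W^2}{\rho^2s}\,\rho d\Big(1+\frac{9\sqrt2}4\gamma\Big)\le\frac{1+4\gamma}{\rho}\,mW^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the bands have almost equal energy.}
Put $a_i=n|(FDv)_i|^2$, so that $\frac1n\sum_ia_i=1$. Each $a_i$ has the form $|\sum_qc_q\omega_q|^2$, with independent uniform phases $\omega_q$ and $\sum_q|c_q|^2=1$. Expanding over multi-indices $\nu$, and using $\binom r\nu\le r!$, gives
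\[
\E a_i^r=\sum_{|\nu|=r}\binom r\nu^2\prod_q|c_q|^{2\nu_q}\le r! .
\]
Hence $\E e^{a_i/2}\le2$, and $Y=\frac1n\sum_i(e^{a_i/2}-1-a_i/2)$ has $\E Y\le\frac12$. Comparing power series term by term, with $\gamma\le\frac12$, yields
\[
\frac1n\sum_ie^{\gamma a_i}\le1+\gamma+4\gamma^2Y\le e^{\gamma+4\gamma^2Y}.
\]
Given $D$, the number $n\|u_j\|^2$ is a sum of $s/2$ of the $a_i$, sampled without replacement. The expectation of a continuous convex function of such a sum is at most its value under sampling with replacement~\cite[Theorem~4]{hoeffding}. Summing over the bands, we obtain
\[
\E\big[e^{\gamma nW^2}\mid D\big]\le m\exp\big(\tfrac s2(\gamma+4\gamma^2Y)\big).
\]
Apply Jensen's inequality given $D$, and then average over $D$:
\[
\E[nW^2]\le\frac{\ln m}\gamma+\frac s2(1+2\gamma)\le\frac s2(1+4\gamma).
\]
Since $n=ms/2$, this says $\E[mW^2]\le1+4\gamma$. Finally, $\|Q(v)\|=\|w\|$ and $(1+4\gamma)^2\le1+10\gamma$, so \eqref{eq:second} completes the proof. \qed

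\section{Proof of Lemma~\ref{lem:descent}}
Given $x^t$, the $p$ compressed gradients are independent. Each has mean $g_t$ and second moment at most $\kappa(\|g_t\|^2+\sigma^2/b)$. Their average $G$ therefore has mean $g_t$, and
\[
\E\big[\|G\|^2\mid x^t\big]\le\|g_t\|^2+\frac{(\kappa-1)\|g_t\|^2+\kappa\sigma^2/b}{p}=\Gamma\|g_t\|^2+V .
\]
Now take expectations in the smoothness bound $f(x^{t+1})\le f(x^t)-\eta_t\langle g_t,G\rangle+\frac L2\eta_t^2\|G\|^2$. \qed

\section{Proof of Lemma~\ref{lem:reduce}}
Write $\Lambda=\Lambda(C)$. Choose a sequence $K\to\infty$ and learning rates $\eta=\eta_K$ that attain the lower limit. Along this sequence, every admissible problem satisfies
\begin{equation}\label{eq:budget}
\sum_{t<K}e_t\le(\Lambda+o(1))\sqrt K .
\end{equation}
For each problem, let $T$ minimize $e_t$ among the last $\lceil K^{3/4}\rceil$ indices below $K$. Then $T/K\to1$ and $e_T\to0$. All problems below are quadratics that do not depend on $K$.

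Let $\mu(g)=\E C(g+\xi)$. This is the Gaussian convolution of a function of linear growth. So it is smooth, it has linear growth, and its Jacobian at $0$ is $A$. Taylor's theorem inside the unit ball, and linear growth outside it, give a constant $c_1$ with
\begin{equation}\label{eq:taylor}
\|\mu(g)-\mu(0)-Ag\|\le c_1\|g\|^2\qquad\text{for all }g .
\end{equation}
For $0<\delta\le\sqrt{2L\Delta}$, let $\phi$ be the Huber function: $\phi(z)=z^2/2$ for $|z|\le\delta$, and $\phi(z)=\delta|z|-\delta^2/2$ otherwise. It is convex, with $0\le\phi(z)\le z^2/2$ and $|\phi'(z)|=\min(|z|,\delta)$. We always let $K\to\infty$ before $\delta\to0$.

\medskip\noindent\textbf{Step 1: $\mu(0)=0$.}
Suppose not. Take $f=\frac L2\|x\|^2$ with $g_0=-\sqrt{2L\Delta}\,\mu(0)/\|\mu(0)\|$. By \eqref{eq:budget} and \eqref{eq:taylor},
\[
\langle\mu(0),g_0-\E g_T\rangle=L\eta\sum_{t<T}\langle\mu(0),\E\mu(g_t)\rangle=L\eta T\big(\|\mu(0)\|^2+o(1)\big).
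\]
The left side has a negative limit, and the right side is eventually positive. This is a contradiction.

\medskip\noindent\textbf{Step 2: the cost of a small learning rate.}
Put $\nu=\delta^2/(2\Delta)\le L$, and consider
\begin{equation}\label{eq:hard}
f(x)=\frac\nu2\langle a,x\rangle^2+\frac L2\|Px\|^2,\qquad x^0=\frac\delta\nu\,a .
\end{equation}
This loss is $L$-smooth, and $f(x^0)=\Delta$. Its gradient is $g_t=z_ta+Pg_t$, where $z_t=\langle a,g_t\rangle$ and $z_0=\delta$. Since $PA^\top a=0$, we have $|\langle a,Ag_t\rangle|\le\lambda|z_t|$. Convexity of $\phi$ and \eqref{eq:taylor} give
\[
\E\phi(z_t)-\E\phi(z_{t+1})\le\nu\eta\,\E\big[\phi'(z_t)\langle a,\mu(g_t)\rangle\big]\le\nu\eta\big(\lambda\E z_t^2+c_1\delta e_t\big).
\]
Now $\phi(z_0)=\nu\Delta$ and $\E\phi(z_T)\le e_T/2\to0$. Summing yields
\begin{equation}\label{eq:slow}
\Delta-o(1)\le\eta\sum_{t<T}\big(\lambda\E z_t^2+c_1\delta e_t\big).
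\end{equation}
By \eqref{eq:budget}, this implies $\liminf\eta\sqrt K>0$.

\medskip\noindent\textbf{Step 3: the cost of a large learning rate.}
Consider an admissible quadratic and a matrix $N\succeq0$ such that the Hessian equals $L$ times the identity on the range of $N$. Put
\[
\psi(g)=\phi(\|N^{1/2}g\|),\qquad q_N=\tfrac1p\,\E\langle C(\xi),NC(\xi)\rangle .
\]
The function $\psi$ is convex, and it equals $\frac12\langle g,Ng\rangle$ near $0$. Its gradient is $Ng$ times a number in $(0,1]$, and has norm at most $\delta\|N\|^{1/2}$. Let $G$ be the average of the $p$ sparsified gradients when the true gradient is $g$, and define
\[
B(g,\alpha)=\E\big[\psi(g-\alpha G)-\psi(g)+\alpha\langle\nabla\psi(g),G\rangle\big].
\]
By convexity, the integrand is non-negative and $B(g,\alpha)/\alpha$ is non-decreasing in $\alpha>0$.

Write this expectation as an integral over the seeds and the inputs $v_1,\dots,v_p$. Then $G$ does not depend on $g$, and the Gaussian density of the inputs is continuous in $g$. For fixed seeds and inputs, the bracket equals $\frac{\alpha^2}2\langle G,NG\rangle$ once $g$ and $\alpha$ are small. At $g=0$, independence and $\mu(0)=0$ give $\E\langle G,NG\rangle=q_N$. By Fatou's lemma,
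\begin{equation}\label{eq:fatou}
\liminf_{g\to0,\ \alpha\downarrow0}B(g,\alpha)/\alpha^2\ge q_N/2 .
\end{equation}

Put $\alpha=L\eta$ and $\alpha'=\min(\alpha,K^{-1/4})$. By the condition on the Hessian, $\psi(g_{t+1})=\psi(g_t-\alpha G)$. Telescoping gives
\[
\sum_{t<T}\frac{\E B(g_t,\alpha)}\alpha=\sum_{t<T}\E\langle\nabla\psi(g_t),\mu(g_t)\rangle+\frac{\E\psi(g_T)-\psi(g_0)}\alpha .
\]
By Step~2, the last term is at most $\|N\|e_T/(2\alpha)=o(\sqrt K)$. On the left, replacing $\alpha$ by $\alpha'$ can only decrease the sum. For each fixed $r>0$, \eqref{eq:budget} gives $\sum_{t<T}\Pr(\|g_t\|>r)=o(K)$. So \eqref{eq:fatou} and \eqref{eq:taylor} imply
\begin{equation}\label{eq:fast}
\Big(\frac{q_N}2-o(1)\Big)K\alpha'\le\sum_{t<T}\Big(\E|\langle g_t,NAg_t\rangle|+c_1\delta\|N\|^{1/2}e_t\Big)+o(\sqrt K).
\end{equation}

\medskip\noindent\textbf{Step 4: the learning rate has order $K^{-1/2}$, and $\lambda>0$.}
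We have $q_I>0$. Otherwise $C(\xi)=0$ almost surely. By absolute continuity, $C(g+\xi)=0$ almost surely for every $g$, so the iterates never move, which contradicts \eqref{eq:budget}.

Apply \eqref{eq:fast} to $f=\frac L2\|x\|^2$ with $N=I$. The right side is $O(\sqrt K)$, so $\alpha'=O(K^{-1/2})$, and eventually $\alpha'=\alpha$. In view of Step~2, we may pass to a subsequence with $\eta\sqrt K\to\beta\in(0,\infty)$. If $\lambda=0$, then \eqref{eq:slow} gives $\Delta\le\beta c_1\delta\Lambda$ for all small $\delta$, which is impossible. So $\lambda>0$.

\medskip\noindent\textbf{Step 5: adding the two costs.}
Since $PAA^\top P\succeq\lambda^2P$, the matrix $M$ is well defined and $M^2\preceq M/\lambda$. Also, $MAA^\top M=P$ gives $\|MA\|\le1$, and $PAa=0$ gives $MAa=0$. On problem~\eqref{eq:hard} we therefore have
\[
|\langle g_t,MAg_t\rangle|=|\langle Pg_t,MAPg_t\rangle|\le\|Pg_t\|^2 .
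\]
Inequality \eqref{eq:slow}, and inequality \eqref{eq:fast} with $N=M$, now yield
\[
\liminf\frac1{\sqrt K}\sum_{t<T}\E z_t^2\ge\frac\Delta{\beta\lambda}-O(\delta),\qquad
\liminf\frac1{\sqrt K}\sum_{t<T}\E\|Pg_t\|^2\ge\frac{L\beta q_M}2-O(\delta),
\]
where the implied constants do not depend on $\delta$. The two sums add up to $\sum_{t<T}e_t$. Using \eqref{eq:budget} and letting $\delta\to0$, we conclude that
\[
\Lambda\ge\frac\Delta{\beta\lambda}+\frac{L\beta q_M}2\ge\sqrt{\frac{2L\Delta q_M}\lambda}\ge\sqrt{\frac{2L\Delta}p\,\E\|MC(\xi)\|^2}.
\]
This is the claimed bound. \qed

\section{Proof of Lemma~\ref{lem:var}}
Let $\mathcal S$ be generated by $x^t$ and all seeds of iteration $t$. Given $\mathcal S$, the $p$ outputs are functions of independent noises, so their conditional variances add. It therefore suffices to show, for one worker with output $U^\top w$ and noise $\xi$, that $\tilde w=w-\E[w\mid\mathcal S]$ satisfies $\E\|\tilde w\|^2\ge d\tau^2/\rho$.

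Put $z=U\xi$, which has law $N(0,\tau^2I_d)$ given $\mathcal S$. Unbiasedness yields
\[
\E\langle\tilde w,z\rangle=\E\langle U^\top w,\xi\rangle=\E\langle g_t+\xi,\xi\rangle=d\tau^2 .
\]
For each complex coordinate $i$, let $c_i$ be the mean of $z_i$ given $\mathcal S$ and the event $w_i=0$. Take $c_i=0$ if that event has conditional probability zero. Define $\tilde z_i=c_i$ if $w_i=0$, and $\tilde z_i=z_i$ otherwise.

Given $\mathcal S$, both $\tilde w_i$ and $\tilde z_i$ are constant on the event $w_i=0$. The difference $z_i-\tilde z_i$ has mean zero on this event and vanishes outside it. Hence
\[
\E\langle\tilde w,\tilde z\rangle=d\tau^2,\qquad \E\|\tilde z\|^2=d\tau^2-\E\|z-\tilde z\|^2 .
\]
At least $n-k$ entries of $w$ vanish, so $\|z-\tilde z\|^2$ is at least the sum of the $n-k$ smallest numbers $|z_i-c_i|^2$. Given $\mathcal S$, these numbers are independent. Each is stochastically at least $|z_i|^2$, because among discs of a given radius the centered one has the largest Gaussian measure. By \eqref{eq:topk}, it follows that $\E\|z-\tilde z\|^2\ge(1-\rho)d\tau^2$.

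Thus $\E\|\tilde z\|^2\le\rho d\tau^2$, and Cauchy--Schwarz gives $\E\|\tilde w\|^2\ge d\tau^2/\rho=\sigma^2/(\rho b)$. \qed

\end{document}
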